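# The Price of Locality in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In most Monte-Carlo Tree Search algorithms, a node selects a child using only the play-outs that passed through that node. We show that this design rules out optimal stochastic pruning, whatever the bonus, backup or prior. We compare such *local* algorithms with the instance-wise lower bound $T^*(\mu)\ln(1/\delta)$ for identifying the best move in a game tree of depth $D$. Every local algorithm loses a factor exponential in $D$, already on complete binary trees. The worst-case loss lies between a constant times $e^{D/2}$ and $(4e)^{D/2}$. It is $\Theta(e^{D/2})$ if the algorithm is told the best move and only has to verify it. If the node rules do not depend on $\delta$, as in UCT, the loss on wide and deep trees is essentially the square root of the number of leaves. Passing one number down the tree reduces the loss to a factor 2.

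## 1 Introduction

Monte-Carlo Tree Search (MCTS) and alpha-beta search differ in how information travels. Alpha-beta carries a window down the tree, so each subtree knows which value it is being compared with [12]. In UCT [13] and its descendants, statistics only travel up. A node treats its children as bandit arms, and a child learns nothing about why it was selected. This paper measures what that design costs.

Kaufmann and Koolen [11] provide the setting in which to ask the question. Their BAI-MCTS architecture runs a best arm identification algorithm at the root and lets each subtree choose its own leaves. They also prove an instance-wise lower bound, observe that its optimal allocation ignores most leaves of a depth-two tree, and raise the prospect of algorithms that prune optimally in this sense. We show that no algorithm with their architecture can do so.

The obstacle is that the cheapest way to certify that a subtree is worth more than $\theta$ depends on $\theta$, and the relevant $\theta$ is determined outside the subtree. Each node must therefore hedge, and the costs of hedging multiply along a path.

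### 1.1 The model

Let $\mathcal T$ be a finite tree of depth $D$ with leaf set $\mathcal L$. MAX and MIN nodes alternate, and the root is a MAX node with at least two children. We write $\mathcal T_{b,D}$ for the complete $b$-ary tree of depth $D$. Leaf $\ell$ returns independent Bernoulli samples with mean $\mu_\ell\in(0,1)$, and $V_s$ is the minimax value of node $s$. An *instance* is a vector $\mu$ for which the root has a unique best child $s^*=s^*(\mu)$.

An algorithm receives $\delta$, draws one leaf per round, stops at a time $\tau$ and recommends a move $\hat s$. We only consider $\delta$-correct algorithms, for which $\mathbb P_\mu(\tau<\infty,\ \hat s\ne s^*)\le\delta$ on every instance. Throughout, $\Lambda=\ln(1/\delta)$, $N_\ell(t)$ counts the draws of $\ell$, and $d$ is the binary Kullback–Leibler divergence.

Let $\mathrm{Alt}(\mu)$ be the set of instances whose best move differs from that of $\mu$. For $n\in\mathbb R_+^{\mathcal L}$, define
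$$G(n,\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_\ell n_\ell\, d(\mu_\ell,\lambda_\ell),\qquad T^*(\mu)=\inf\Big\{\sum_\ell n_\ell: G(n,\mu)\ge1\Big\}.$$
Every algorithm satisfies $\mathbb E_\mu[\tau]\ge T^*(\mu)\,d(\delta,1-\delta)$ [11]. Hence its *ratio* on $\mathcal T$,
$$\sup_\mu\ \limsup_{\delta\to0}\ \frac{\mathbb E_\mu[\tau]}{T^*(\mu)\,\Lambda},$$
is at least 1.

**Related work.** The model is due to Teraoka, Hatano and Takimoto [16]. Confidence-based algorithms for it appear in [6, 9, 11]. Ratio 1 is attained by Track-and-Stop [5], which Degenne and Koolen [4] prove asymptotically optimal for single-answer identification problems. That algorithm solves an optimization problem over the whole tree. Nameki et al. [14] give an optimal recursive algorithm for comparing the root value with a *known* threshold.

Coquelin and Munos [3] and Orseau and Munos [15] prove very large regret lower bounds for UCT and for AlphaZero's selection rule, by exploiting their particular bonuses. For deterministic games, Huang [8] shows that alpha-beta can be implemented by root-to-leaf rollouts. Our constant $e$ comes from online bidding, whose randomized competitive ratio was determined by Chrobak, Kenyon, Noga and Young [2].

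**Our contribution.** We define a class of local algorithms that contains BAI-MCTS and UCT, and bound the best ratio within it from both sides (Theorems 4 and 5). To our knowledge these are the first lower bounds that separate this whole class from $T^*$. The upper bounds come from two local algorithms. One of them has a ratio that does not depend on the branching factor.

## 2 Local algorithms

### 2.1 The local architecture

In each round the algorithm walks from the root to a leaf, *visiting* the nodes on the way. It is **local** if, at each internal node $s$ other than the root, the selected child is a function of:

- the list of (leaf, outcome) pairs from the earlier visits to $s$;
- the risk $\delta$;
- a random seed, drawn once and shared by all nodes.

This function may differ from node to node and may depend on the shape of the whole tree. The choice at the root, the stopping rule and the recommendation are unrestricted. A local algorithm is **anytime** if the rules below the root do not use $\delta$.

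BAI-MCTS with the confidence intervals of [11] is local. UCT and AlphaZero's rule with fixed priors are local and anytime, when run on $\mathcal T$ with any valid stopping rule. Rules that read the global round number, or that inherit a window or a budget from the parent, are not local.

We also consider **hinted** algorithms, in which all rules receive a root move as an additional input. A hinted algorithm must be $\delta$-correct for every hint, and its ratio is measured when the hint is $s^*(\mu)$. The hint tells each subtree whether it should be proved good or bad, much like the two strategies of B\* [1].

Let $\rho(\mathcal T)$ be the infimum of the ratio over local algorithms, and $\rho_{\rm any}(\mathcal T)$ the infimum over anytime local algorithms. Their hinted versions are $\rho^\circ\le\rho$ and $\rho^\circ_{\rm any}\le\rho_{\rm any}$.

Realize the $n$-th sample of leaf $\ell$ as $\mathbb 1\{U_{\ell,n}\le\mu_\ell\}$, with independent uniform variables $U_{\ell,n}$. Induction on the number of visits gives the following.

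**Proposition 1.** *Fix a local algorithm, $\delta$, the hint, the seed and the table $U$. Each non-root node $s$ has an infinite sequence of leaves, called its* run*, that depends only on the means below $s$. The $t$-th visit to $s$ draws the $t$-th leaf of its run.*

A parent can thus only decide how far to advance the runs of its children.

### 2.2 Certificates and evidence

Fix $\theta\in(0,1)$. We define the cost $C_s^-(\theta)$ of certifying $V_s>\theta$, and the evidence $\Phi_s^-(\theta)$ that an allocation $n$ provides for this claim:

| | $C_s^-(\theta)$ | $\Phi_s^-(\theta)$ |
|---|---|---|
| leaf with $\mu_s>\theta$ | $1/d(\mu_s,\theta)$ | $n_s\,d(\mu_s,\theta)$ |
| leaf with $\mu_s\le\theta$ | $\infty$ | $0$ |
| MAX node | minimum over children | sum over children |
| MIN node | sum over children | minimum over children |

The quantities $C_s^+$ and $\Phi_s^+$, for the claim $V_s<\theta$, are symmetric. These recursions appear in [14]. Put
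$$f(\theta)=\Phi^-_{s^*}(\theta),\qquad g(\theta)=\min_{s\ne s^*}\Phi_s^+(\theta),\qquad H(\mu)=\inf_\theta\Big[C^-_{s^*}(\theta)+\sum_{s\ne s^*}C_s^+(\theta)\Big],$$
where $s$ ranges over the children of the root. The next two lemmas are proved in Appendix A.

**Lemma 2.** *For every $\theta$, $\min\{f(\theta),g(\theta)\}\le G(n,\mu)\le f(\theta)+g(\theta)$. Moreover, $T^*(\mu)\le H(\mu)\le2T^*(\mu)$.*

Both of our algorithms use the likelihood ratio stopping rule of [5]. They stop, and recommend the empirical best move, once every leaf has been drawn, that move is unique, and
$$G(N(t),\hat\mu(t))>\Lambda+|\mathcal L|\ln(t+1).\tag{1}$$

**Lemma 3.** *Rule (1) is $\delta$-correct for every sampling rule.*

### 2.3 Bid-MCTS and Greedy-MCTS

**Bid-MCTS.** Fix $\eta>0$. Let $m=\lceil\sqrt\Lambda\rceil+1$ and $\Theta=\{1/m,\dots,(m-1)/m\}$, and let $\mathcal L_s$ be the set of leaves below $s$. Each internal node goes through three phases, timed by its own visit count.

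1. During its first $m|\mathcal L_s|$ visits, it sends $m|\mathcal L_c|$ visits to each child $c$. Each leaf below it then has exactly $m$ samples, with average $\tilde\mu_\ell$.
2. During its next $\lceil\Lambda^2\rceil$ visits, it follows the schedule below.
3. Afterwards, it visits its children cyclically.

The schedules are defined bottom-up, as if phase 2 never ended, together with completion times $a_s^\pm(\theta)$ for $\theta\in\Theta$. At a leaf,
$$a_\ell^-(\theta)=\big\lceil(1+\eta)\Lambda/d(\tilde\mu_\ell,\theta)\big\rceil\ \text{ if }\tilde\mu_\ell>\theta,\qquad a_\ell^-(\theta)=\infty\ \text{ otherwise.}$$
At a MAX node, $a_s^-(\theta)$ is the number of phase-2 visits until some child $c$ has received $a_c^-(\theta)$ of them. At a MIN node, replace "some" by "every". These times are nondecreasing in $\theta$. They depend only on the seed and on $\tilde\mu$ below $s$, so the parent can compute them. The *lower routine* is as follows.

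- At a MIN node, go through $\Theta$ in increasing order, as long as all $a_c^-(\theta)$ are finite. For each $\theta$, continue until the routine has sent $a_c^-(\theta)$ visits in total to each child $c$.
- At a MAX node, let $\underline a(\theta)=\min_c a_c^-(\theta)$, and take an independent uniform $\xi_s\in[0,1)$ from the seed. For $i=0,1,\dots$, find the largest $\theta$ with $\underline a(\theta)\le e^{i+\xi_s}$, if there is one. Send $\underline a(\theta)$ further visits to a child attaining this minimum.

The second rule is the classical randomized bidding strategy (see [2]). The times $a^+$ and the *upper routine* are symmetric. A routine with nothing left to do visits the first child.

Without a hint, each non-root node alternates single steps of its two routines. With a hint, the subtree of the hinted move uses only the lower routine, and the other subtrees use only the upper one. The root finds a pair $(s,\theta)$ attaining
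$$Y=\min_{s,\theta}\Big[a_s^-(\theta)+\sum_{s'\ne s}a_{s'}^+(\theta)\Big],$$
sends these numbers of visits to its children if $Y<\infty$, and then proceeds cyclically.

**Greedy-MCTS.** A *greedy step* selects the child whose empirical minimax value is best for the player to move, with unsampled leaves valued at $1/2$. A *cyclic step* selects the next child in a fixed cycle. Without a hint, every node alternates the two kinds of step. This is a minimax version of the $\frac12$-greedy rule of [17].

With a hint, the root alternates the hinted move with cyclic steps. Below the hinted move, MIN nodes make only cyclic steps, and MAX nodes are greedy except for one cyclic step every $\lceil1/\eta\rceil$ visits. Below the other moves these roles are exchanged. Both versions are local and anytime.

## 3 Analysis of the price of locality

### 3.1 Main results

**Theorem 4.**

1. *Every tree of depth $D$ satisfies $\rho^\circ(\mathcal T)\le2e^{D/2}$ and $\rho(\mathcal T)\le(4e)^{D/2}$.*
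2. *For every $D\ge2$ and all sufficiently large $b$, $\ \rho(\mathcal T_{b,D})\ge\rho^\circ(\mathcal T_{b,D})\ge e^{D/2}/20000$.*
3. *There are universal constants $c_0>0$ and $\kappa>1$ such that $\rho^\circ(\mathcal T_{b,D})\ge c_0\kappa^D$ for all $b\ge2$ and all $D$.*

**Theorem 5.** *For $b\ge2$ and even $D\ge4$,*
$$\frac{b^{D/2-1}}{1000\,D}\le\rho^\circ_{\rm any}(\mathcal T_{b,D})\le4\,b^{D/2}\qquad\text{and}\qquad\rho_{\rm any}(\mathcal T_{b,D})\le2^{D+1}b^{D/2}.$$
*In particular, $\rho_{\rm any}(\mathcal T_{b,D})=|\mathcal L|^{1/2+o(1)}$ as $b,D\to\infty$.*

### 3.2 Comparison with previous work

The guarantees of [9, 11, 16] charge a multiple of $\ln(1/\delta)$ to every leaf, so their ratio to $T^*$ is unbounded even at depth two. Part 1 of Theorem 4 removes the dependence on the branching factor while keeping the architecture. Part 3 shows that on binary trees every local algorithm still loses a power of $|\mathcal L|$.

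The factor $b^{D/2}$ in Theorem 5 has the same order as the entire best-case gain of alpha-beta over exhaustive search [12]. The two theorems also show that tuning the sampling rule to $\delta$ matters greatly for local algorithms, although it is asymptotically unnecessary for unrestricted ones [4].

### 3.3 Proof of the upper bounds

Define $\tilde C^\pm_s(\theta)$ by the recursions for $C^\pm$, starting from the leaf values $a_\ell^\pm(\theta)$. Let
$$\tilde H=\min_{\theta\in\Theta}\Big[\tilde C^-_{s^*}(\theta)+\sum_{s\ne s^*}\tilde C^+_s(\theta)\Big].$$

**Lemma 6.** *Let $r=e^{\lfloor D/2\rfloor}$ with the hint $s^*$, and $r=2^{D-1}e^{\lfloor D/2\rfloor}$ without a hint. Then Bid-MCTS satisfies $\mathbb E[Y\mid\tilde\mu]\le r\tilde H$, and always $Y\le9^D\tilde H$.*

*Proof.* Fix $\theta$. The lower routine of a MIN node completes $\theta$ within $\sum_c a_c^-(\theta)$ steps.

At a MAX node, condition on the children's completion times and suppose $\underline a(\theta)<\infty$. Let $i$ be the first index with $e^{i+\xi_s}\ge\underline a(\theta)$. Stage $i$ serves a threshold at least $\theta$, so by monotonicity it completes $\theta$. Stages $0,\dots,i$ take at most $\frac e{e-1}e^{i+\xi_s}$ steps. Since $\underline a(\theta)\ge1$, the overshoot $i+\xi_s-\ln\underline a(\theta)$ is uniform on $[0,1)$. The number of steps is therefore at most $e\,\underline a(\theta)$ in expectation, and always at most $4.5\,\underline a(\theta)$.

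The upper routine is symmetric, and alternating the two routines at most doubles these bounds. Induct up the tree using $\mathbb E\min\le\min\mathbb E$. A path has at most $D-1$ internal non-root nodes, and at most $\lfloor D/2\rfloor$ of either type. ∎

Appendix B deduces that $\limsup\mathbb E_\mu[\tau]/\Lambda\le(1+\eta)\,r\,H(\mu)$. With Lemma 2 and $\eta\to0$, this proves part 1 of Theorem 4. Appendix C proves the upper bounds of Theorem 5.

**Remark 7.** Suppose that after phase 1 the root announces the threshold with the smallest estimated cost. Each node can then tell on which side of it it lies, and send exactly the visits that the cheapest certificate needs. The same analysis applies with $r=1$ and gives ratio at most $2(1+\eta)$.

## 4 Lower bounds and discussion

A lower bound for one node does not automatically multiply across levels. A MAX node can add up partial evidence from several children. Its children can also bet on different thresholds, after which the better-informed parent advances the child that bet correctly. We defeat both strategies by making each MIN node depend on many independent digits of the threshold. A good bet is then exponentially unlikely, while the parent has only polynomially many bets to choose from.

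### 4.1 A bidding inequality

Fix an integer $M\ge1$. Let $I\in\{1,\dots,M\}$ satisfy $\mathbb P(I\ge i)=1/i$, and put
$$\bar c=\mathbb E[I+1]\le2+\ln M,\qquad\gamma=e\ln(M+1).$$
Then $\gamma/\bar c\to e$ as $M\to\infty$. The following is a fractional version of the duality argument of [2].

**Lemma 8.** *Let $u>0$, and let $y_1,\dots,y_M:\mathbb N\to\mathbb R_+$ be nondecreasing, with $u\sum_j(j+1)y_j(t)\le t$ for all $t$. Let $t_i=\inf\{t:\sum_{j\ge i}y_j(t)\ge1\}$. Then $t_i\ge u$ for all $i$, and*
$$\mathbb E\big[\min\{t_I/u,\ \gamma M^2\}\big]\ge\gamma.$$

*Proof.* The first claim is immediate. Each value of $I$ has probability at least $M^{-2}$, so the second claim holds if some $t_i/u\ge\gamma M^2$.

Otherwise $t_1\le\dots\le t_M$ are finite. Let $z_{a,j}=y_j(t_a)-y_j(t_{a-1})\ge0$, with the convention $y_j(t_0)=0$. Then $t_i/u\ge\sum_j(j+1)\sum_{a\le i}z_{a,j}$. Using $w\ge e\ln w$,
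$$\frac{\mathbb E[t_I]}u\ge\sum_{a\le j}z_{a,j}\frac{j+1}a\ge e\sum_{a\le j}z_{a,j}\ln\frac{j+1}a=e\sum_{i=1}^M\ln\frac{i+1}i\sum_{a\le i\le j}z_{a,j}.$$
The last inner sum equals $\sum_{j\ge i}y_j(t_i)\ge1$, so the right side is at least $\gamma$. ∎

### 4.2 The hard instances

Fix integers $Q\ge1$ and $h\ge0$. Put $B=8M+1$, $\Delta=B^{-Qh}/16$ and $W=\Delta^{-2}$. The *indices of level $k$* are $(k-1)Q+1,\dots,kQ$.

- A *block* of level 0 and weight $c$ is a MIN node with $cW$ children, called *bulk leaves*.
- A *block* of level $k\ge1$ and weight $c$ is a MIN node. For each index $q$ of level $k$, it has $c$ children that are selectors of index $q$.
- A *selector* whose index has level $k$ is a MAX node with $M$ children. The $j$-th child is a block of level $k-1$ and weight $j+1$, to which we attach one more leaf, its *cap*.

The root has two children: a *reference leaf*, and a block $A$ of level $h$ and weight 1. The depth is $2h+2$.

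Let $I_1,\dots,I_{Qh}$ be independent copies of $I$. Put $\sigma_q=\sum_{i\le q}I_iB^{-i}$ and $\sigma=\sigma_{Qh}\in[0,1/8]$. Fix $\zeta\in(0,1]$. Each leaf has mean $\frac12+\zeta\times\text{score}$, with the following scores.

| leaf | score |
|---|---|
| reference leaf | $\sigma$ |
| bulk leaf | $1/4$ |
| cap of the $j$-th child of a selector of index $q$ | $\sigma_{q-1}+(j+\frac12)B^{-q}$ |

All scores lie in $[0,1/4]$. Since $0\le\sigma-\sigma_q\le B^{-q}/8$, we have two properties.

**(P1)** Under a selector of index $q$, the $j$-th child's cap has score below $\sigma$ if $j<I_q$, and at least $\sigma+2\Delta$ if $j\ge I_q$.

**(P2)** The means below a selector of index $q$ depend only on $I_1,\dots,I_{q-1}$.

**A cheap certificate.** Take the threshold with score $\sigma+\Delta$, and keep only child $I_q$ at every selector of index $q$. By (P1), the leaves that remain below $A$ certify that $A$ is the best move. Among them the number of bulk leaves is
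$$P=W\prod_{k=1}^h\ \sum_{q\text{ of level }k}(I_q+1).$$
Capped blocks have weight at least 2. So at most $P/(2W)$ capped blocks of level 0 remain, and the number at least halves at each higher level. The remaining caps and the reference leaf thus number at most $2P/W$.

By Pinsker's inequality, each of these leaves costs at most $W/(2\zeta^2)$, and each bulk leaf at most $128/\zeta^2$. Lemma 2 gives $T^*\le129P/\zeta^2$. Averaging over the digits,
$$\mathbb E[T^*]\le129\,\zeta^{-2}\,W(Q\bar c)^h.\tag2$$

**What a correct algorithm must collect.** Define $Z_\ell=N_\ell$ at bulk leaves. At a block, let $Z$ be the minimum over the children other than the cap. At a selector of index $q$, let $Z$ be the sum over the children $j\ge I_q$.

**Lemma 9.** *Let $x=\Lambda/(2\zeta^2)$. For small enough $\delta$ and every value of the digits, $\mathbb P_\mu(\tau<\infty,\ Z_A(\tau)\le x)\le1/4$.*

*Proof.* Unfolding the recursion gives $Z_A=\min_SN_S$, where $N_S=\sum_{\ell\in S}N_\ell$. Here $S$ ranges over the sets of bulk leaves reached by choosing one non-cap child at each block and all children $j\ge I_q$ at each selector.

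Fix such an $S$, and obtain $\lambda$ by lowering its scores to $-1/4$. By (P1) and induction, the reference leaf is the best move under $\lambda$. So the event $F=\{\tau<\infty,\ \hat s=A,\ N_S(\tau)\le x\}$ has $\mathbb P_\lambda(F)\le\delta$.

Let $L_t$ be the likelihood ratio of $\mu$ to $\lambda$. One sample from $S$ has chi-square divergence $\chi\le4\zeta^2/3$, and $L_t^2(1+\chi)^{-N_S(t)}$ is a nonnegative martingale of mean 1 under $\lambda$. By Cauchy–Schwarz,
$$\mathbb P_\mu(F)^2\le\mathbb P_\lambda(F)\,\mathbb E_\lambda[L_\tau^2\mathbb 1_F]\le\delta(1+\chi)^x\le\delta^{1/3}.$$
The probability in the statement is therefore at most $\delta+2^{|\mathcal L|}\delta^{1/6}$. ∎

### 4.3 Proof of the lower bounds in Theorem 4

Fix a local algorithm with hint $A$. For now, also fix $\delta$, the seed and the table $U$, so that only the digits are random. For a selector or bulk leaf $v$ and any $x>0$, let $t_v(x)$ be the first time in the run of $v$ at which $Z_v\ge x$, possibly infinite. For a block $s$ of weight $c$, define
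$$\psi(s,x)=\frac1{cx}\sum_{v\text{ non-cap child of }s}t_v(x).$$
By Proposition 1, the block needs at least $cx\,\psi(s,x)$ visits to reach $Z_s\ge x$. At level 0 we have $\psi\ge W$. The key result is that $\psi$ grows by a factor of almost $Q\gamma$ per level, whereas (2) grows only by $Q\bar c$.

**Lemma 10.** *For every $M$ and $\gamma'\in(0,\gamma)$ there is a $Q$, depending only on $M$ and $\gamma'$, such that for all $h$ and $x$,*
$$\mathbb P\big(\psi(A,x)\le\tfrac14W(Q\gamma')^h\big)\le\tfrac14.$$

*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)^3\gamma\ge\gamma'$. Put $R=\lceil M/\eta\rceil$ and $p=\sqrt Q$. Let $\mathcal F_q$ be generated by $I_1,\dots,I_q$.

Let $v$ be a selector of index $q$. By (P2) and Proposition 1, its run is $\mathcal F_{q-1}$-measurable. So are the $Z$-values of its children along that run, because their recursions only involve digits of lower levels. Hence $t_v(x)$ is $\mathcal F_q$-measurable, and $\psi(s,x)$ is $\mathcal F_{kQ}$-measurable for a block $s$ of level $k$.

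*Step 1: the best bet at the level below.* Fix a block $s$ of level $k\ge1$ and weight $c$, and fix $x$. Let
$$\psi_*=\min\{\psi(s',ix/R):\ s'\text{ a grandchild of }s,\ 1\le i\le R\}.$$
This minimum is positive and $\mathcal F_{(k-1)Q}$-measurable, and it has at most $(M+1)QMR$ terms. If $\psi_*=\infty$, no grandchild ever reaches $x/R$, so no selector child reaches $x$ and $\psi(s,x)=\infty$. In Steps 2 and 3 we work on the event $\psi_*<\infty$.

*Step 2: each selector is a bidder.* Let $v$ be a child of $s$ of index $q$. Let $Z_j(t)$ be the $Z$-value of its $j$-th child after $t$ visits to $v$. Let $\tilde y_j(t)$ be the largest element of $\{0,1/R,\dots,1\}$ not exceeding $Z_j(t)/x$.

The $j$-th child has received at least $(j+1)x\tilde y_j(t)\psi_*$ of these $t$ visits. Also, $\sum_{j\ge i}Z_j(t)\ge x$ implies $\sum_{j\ge i}\tilde y_j(t)\ge1-M/R\ge1-\eta$.

Conditionally on $\mathcal F_{q-1}$, Lemma 8 thus applies with $y_j=\tilde y_j/(1-\eta)$ and $u=(1-\eta)x\psi_*$, and we have $t_v(x)\ge t_{I_q}$. So $X_v=\min\{t_v(x)/u,\ \gamma M^2\}$ satisfies
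$$1\le X_v\le\gamma M^2,\qquad\mathbb E[X_v\mid\mathcal F_{q-1}]\ge\gamma.$$

*Step 3: averaging over digits.* Average $X_v$ over the $c$ children of each index $q$, and let $\bar X$ be the mean of these $Q$ averages. Then
$$\psi(s,x)\ge(1-\eta)\,Q\,\psi_*\bar X.$$
The $Q$ averages are adapted to $(\mathcal F_q)$, so the Azuma–Hoeffding inequality gives
$$\mathbb P\big(\bar X<(1-\eta)\gamma\mid\mathcal F_{(k-1)Q}\big)\le e^{-2Q\eta^2/M^4}.$$
Since $\bar X\ge1$ and $p=\sqrt Q$, for large $Q$ we get
$$\mathbb E[\bar X^{-p}\mid\mathcal F_{(k-1)Q}]\le((1-\eta)\gamma)^{-p}+e^{-2Q\eta^2/M^4}\le2((1-\eta)\gamma)^{-p}.$$

*Step 4: recursion.* Let $m_k$ be the supremum of $\mathbb E[\psi(s,x)^{-p}]$ over all blocks of level $k$ and all $x>0$. Bounding a maximum by a sum, $\mathbb E[\psi_*^{-p}]\le(M+1)QMR\,m_{k-1}$. Therefore
$$m_k\le2(M+1)QMR\,\big((1-\eta)^2Q\gamma\big)^{-p}m_{k-1}.$$
For large $Q$ we have $2(M+1)QMR\le(1-\eta)^{-p}$, and then $m_k\le(Q\gamma')^{-p}m_{k-1}$. As $m_0\le W^{-p}$, Markov's inequality bounds the probability in the statement by $4^{-p}\le1/4$. ∎

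Now let the seed and $U$ be random again, and take $x=\Lambda/(2\zeta^2)$ with $\delta$ small. By Lemmas 9 and 10, $\tau\ge xW(Q\gamma')^h/4$ with probability at least $1/2$. Averaging over the digits as well,
$$\mathbb E[\tau]\ge\tfrac1{16}\,\Lambda\,\zeta^{-2}\,W(Q\gamma')^h.\tag3$$

**Transfer to complete trees.** We enlarge the tree using three operations:

- insert nodes with a single child;
- split a non-root node into several nodes of the same type;
- attach dummy subtrees, with all means $1/8$ if attached to a MAX node and $7/8$ if attached to a MIN node.

All other means used above lie in $[1/4,3/4]$, so the values of the original nodes do not change. The proofs of Lemmas 9 and 10 apply unchanged. Indeed, Proposition 1 and (P2) still hold, and the original children of a node together receive at most as many visits as that node.

Each dummy leaf adds at most 32 to the cost of the certificate. Taking $\zeta$ small enough, (2) therefore holds with 130 in place of 129.

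There are finitely many digit sequences, and $A$ is the best move for all of them. Comparing (2) and (3), the enlarged tree satisfies
$$\rho^\circ\ge\alpha^h/2080,\qquad\alpha=\gamma'/\bar c,$$
where $\alpha$ can be any number in $(0,e)$, for suitable $M$ and $Q$.

For part 2, take $h=\lfloor D/2\rfloor-1$ and choose $\alpha$ with $\alpha^h\ge e^h/2$. The tree can be enlarged to $\mathcal T_{b,D}$ once $b$ exceeds its largest degree. Finally, $e^h/4160\ge e^{D/2}/20000$.

For part 3, take $\alpha=2$, so that $M$ and $Q$ are universal constants. A node of degree $n\ge2$ can be split into an alternating binary tree of depth $2\lceil\log_2n\rceil-1$. Blocks of level 0 have degree $e^{O(h+1)}$, and all other degrees are bounded. Hence the tree can be enlarged to $\mathcal T_{b,D}$ for every $b\ge2$ whenever $D\ge K_0(h+1)$, for a universal $K_0$. This gives the claim with $\kappa=2^{1/K_0}$. For $D<K_0$, use $\rho^\circ\ge1$. ∎

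### 4.4 Proof of the lower bound in Theorem 5

Write $D=2k+2$. The root has a reference leaf and a MIN child $A$. The only child of $A$ is the root of a complete $b$-ary tree of depth $2k$. Enlarge this tree to $\mathcal T_{b,D}$ as above.

Label the original leaves below $A$ by $(u,v)$, where $u,v\in\{0,\dots,b-1\}^k$ list the moves of MAX and MIN. Let $i(u)\ge1$ be the lexicographic rank of $u$. Put $\Delta_u=\varepsilon^{2i(u)}$, with $\varepsilon$ small in terms of $b$ and $D$, and set
$$\mu_{u,0}=\tfrac12-\Delta_u,\qquad\mu_{u,v}=\tfrac12+\Delta_u/\varepsilon\quad(v\ne0).$$
The instance $\mu^u$ gives the reference leaf mean $\frac12-3\Delta_u$. These $b^k$ instances agree below $A$, and $A$ is the best move in each. Use the threshold $\frac12-2\Delta_u$ and the certificate in which MAX plays $u$. For small $\varepsilon$,
$$T^*(\mu^u)\le\frac{2+b^k\varepsilon^2}{2\Delta_u^2}+32|\mathcal L|\le\frac2{\Delta_u^2}.\tag4$$

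For each $u$, consider the following random strategy for MIN. It plays 0 until MAX's sequence of moves becomes lexicographically larger than the corresponding prefix of $u$. From then on it plays uniformly at random. Let $S$ be the set of leaves $(u',v)$ with $u'\ge u$ that are consistent with this strategy.

The leaves of $S$ have means within $\Delta_u$ of $\frac12$. The other consistent leaves are of the form $(u',0)$ with $u'<u$, and have means at most $\frac12-4\Delta_u$. Lowering the means in $S$ to $\frac12-4\Delta_u$ therefore gives an instance $\lambda\in\mathrm{Alt}(\mu^u)$. From $d(p,q)\le(p-q)^2/(q(1-q))$ we get $d(\mu_\ell,\lambda_\ell)\le125\Delta_u^2$ on $S$.

Let $\pi_u(\ell)=\mathbb P(\ell\in S)$, and fix $\ell=(u',v)$. At most $b^{k-j+1}$ sequences $u<u'$ first differ from $u'$ at position $j$. Each of them has $\pi_u(\ell)\le b^{-(k-j+1)}$. Adding the term $u=u'$ gives
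$$\sum_u\pi_u(\ell)\le k+1.\tag5$$

Fix an anytime local algorithm with hint $A$. Let $n_\ell(t)$ be the expected number of draws of $\ell$ in the first $t$ steps of the run of $A$. This number depends on neither $u$ nor $\delta$. By (5), for each $t$ there are a $u$ and a realization of its set $S$ with $\sum_{\ell\in S}n_\ell(t)\le(k+1)t/b^k$. Choose $\delta$ so that
$$\Lambda=500\,\Delta_u^2(k+1)\,t/b^k.$$

The divergence between the laws of the first $\min\{t,\tau\}$ rounds under $\mu^u$ and $\lambda$ is then at most $\Lambda/4$. The event $F=\{\tau\le t,\ \hat s=A\}$ has $\mathbb P_\lambda(F)\le\delta$. By data processing (see [10, Lemma 1]),
$$\Lambda/4\ge d\big(\mathbb P_{\mu^u}(F),\mathbb P_\lambda(F)\big)\ge\mathbb P_{\mu^u}(F)\,\Lambda-\ln2.$$
So $\mathbb P_{\mu^u}(\tau\le t)\le\frac14+\frac{\ln2}\Lambda+\delta\le\frac12$ for large $t$. With (4),
$$\mathbb E_{\mu^u}[\tau]\ge\frac t2\ge\frac{b^k}{2000(k+1)}\,T^*(\mu^u)\,\Lambda.$$
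Some $u$ occurs for infinitely many $t$, and $\delta\to0$ along these values. Since $k+1=D/2$, the bound follows. ∎

**Future directions.** Without the hint, our bounds in Theorem 4 differ by a factor of order $2^D$, and the exact base of the exponential is open. The results concern $\delta\to0$ and worst-case instances with small gaps, and our constant $\kappa$ is close to 1. It would be useful to know how much of the loss appears on game trees met in practice. Remark 7 suggests the experiment to run: give each node of an MCTS algorithm the value against which the root is comparing it.

## Appendix A. Proofs of Lemmas 2 and 3

In the appendices, $V_1>V_2$ denote the values of the two best root moves.

**Lemma 2.** By induction, $\Phi_s^-(\theta)$ is the minimum of $\sum_{\ell\in\mathcal L_s}n_\ell d(\mu_\ell,\lambda_\ell)$ subject to $V_s(\lambda)\le\theta$. The symmetric statement holds for $\Phi_s^+$.

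Every $\lambda\in\mathrm{Alt}(\mu)$ has $V_{s^*}(\lambda)\le\theta$, or has $V_s(\lambda)\ge\theta$ for some $s\ne s^*$. This gives $G\ge\min\{f,g\}$. Every $\lambda$ satisfying both conditions is a limit of alternatives, which gives $G\le f+g$.

For any $\theta\in(V_2,V_1)$, put $n_\ell=1/d(\mu_\ell,\theta)$ on the leaves of the cheapest certificates, and $n_\ell=0$ elsewhere. Then $f(\theta),g(\theta)\ge1$, so $G\ge1$. Hence $T^*\le H$.

Conversely, suppose $G(n,\mu)\ge1$. The functions $f$ and $g$ are continuous, with $f+g\ge1$ and $f(V_1)=g(V_2)=0$. So $f(\theta)=g(\theta)\ge1/2$ for some $\theta\in(V_2,V_1)$. By induction, with the convention $0\cdot\infty=0$,
$$\sum_{\ell\in\mathcal L_s}n_\ell\ge\Phi_s^\pm(\theta)\,C_s^\pm(\theta).$$
Summing over the root moves gives $\sum_\ell n_\ell\ge H/2$. ∎

**Lemma 3.** Mix the likelihood ratio of $\lambda$ to $\mu$ over $\lambda$ uniform on $[0,1]^{\mathcal L}$. The result is a nonnegative martingale of mean 1 under $\mu$. Since
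$$\int_0^1p^j(1-p)^{n-j}\,dp=\frac1{(n+1)\binom nj}\ge\frac{\max_pp^j(1-p)^{n-j}}{n+1},$$
this martingale is at least $(t+1)^{-|\mathcal L|}\exp\big(\sum_\ell N_\ell(t)\,d(\hat\mu_\ell(t),\mu_\ell)\big)$.

If the algorithm errs at time $t$, then $\mu\in\mathrm{Alt}(\hat\mu(t))$, so by (1) the martingale exceeds $1/\delta$. By Ville's inequality this has probability at most $\delta$. ∎

## Appendix B. Sample complexity of Bid-MCTS

In Appendices B and C, $K$ denotes constants that do not depend on $\delta$ and may change from line to line. Let $\hat\mu_{\ell,n}$ be the average of the first $n$ samples of $\ell$. Let $n_\varepsilon$ be the least positive integer such that $|\hat\mu_{\ell,n}-\mu_\ell|\le\varepsilon$ for all $\ell$ and all $n\ge n_\varepsilon$. By Hoeffding's inequality [7], $n_\varepsilon$ has finite moments of all orders.

Let $\mathcal E$ be the event that $|\hat\mu_{\ell,n}-\mu_\ell|\le m^{-1/4}$ for all $\ell$ and all $n\ge m$. The probability of its complement vanishes faster than any power of $\Lambda$. Let $\mathcal E_0\supseteq\mathcal E$ be the same event for $n=m$ only, which depends on $\tilde\mu$ alone.

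On $\mathcal E_0$, evaluate $\tilde H$ at the grid point closest to a nearly optimal threshold for $H(\mu)$. By continuity of $d$, this gives $\tilde H\le(1+\eta+o(1))H(\mu)\Lambda$, uniformly on $\mathcal E_0$. By Lemma 6, $Y=O(\Lambda)$ on $\mathcal E_0$, and
$$\mathbb E[Y\mathbb 1_{\mathcal E_0}]\le(1+\eta+o(1))\,r\,H(\mu)\,\Lambda.$$

**On $\mathcal E$.** Let $t=m|\mathcal L|+Y$, and let $(s,\theta)$ be the root's choice. For small $\delta$, no node has entered phase 3 by time $t$. By the definition of the completion times, $\Phi_s^-(\theta)$ and all $\Phi_{s'}^+(\theta)$ with $s'\ne s$, computed from $N(t)$ and $\tilde\mu$, are at least $(1+\eta)\Lambda$.

The threshold $\theta$ lies between two coordinates of $\tilde\mu$, so it stays in a fixed compact subset of $(0,1)$, as do the empirical means. On this set the leaf terms are uniformly Lipschitz in the mean. Replacing $\tilde\mu$ by $\hat\mu(t)$ therefore changes each evidence by $O(tm^{-1/4})=o(\Lambda)$.

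All these evidences remain positive, so $s$ is the unique empirical best move. By Lemma 2, condition (1) holds. Thus $\tau\le m|\mathcal L|+Y$.

**Off $\mathcal E$.** Phase 3 ensures $N_\ell(t)\ge t/K-K\Lambda^2$ for every leaf. Fix $\varepsilon<(V_1-V_2)/2$. Once all counts exceed $n_\varepsilon$, Lemma 2 at $\theta=(V_1+V_2)/2$ gives $G(N(t),\hat\mu(t))\ge\min_\ell N_\ell(t)/K$. Hence $\tau\le K(\Lambda^2+n_\varepsilon)$ always. By Cauchy–Schwarz, $\mathbb E[\tau\mathbb 1_{\mathcal E^c}]\to0$.

Since $m=o(\Lambda)$, we conclude that $\limsup\mathbb E_\mu[\tau]/\Lambda\le(1+\eta)\,r\,H(\mu)$. ∎

## Appendix C. Sample complexity of Greedy-MCTS

Fix $\theta\in(V_2,V_1)$ and a small $\varepsilon$. Every node makes a positive fraction of cyclic steps. So after $Kn_\varepsilon$ visits to a node, all leaves below it have at least $n_\varepsilon$ samples. From then on, its greedy steps go to children whose true value is within $2\varepsilon$ of its own.

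In the subtree of $s^*$, assign to each MAX node its fraction of greedy steps. Assign to each MIN node its fraction of cyclic steps divided by $b$. Let $\omega_s$ be the product of these numbers along a path from $s$ to a leaf, which does not depend on the path.

Suppose $s$ has height $j$ and $V_s-(2j+1)\varepsilon>\theta$. We claim that after $t$ visits to $s$, its empirical evidence satisfies
$$\Phi_s^-(\theta)\ge(\omega_st-Kn_\varepsilon)\,d\big(V_s-(2j+1)\varepsilon,\ \theta\big).$$
This holds at a leaf by the definition of $n_\varepsilon$. At a MIN node, every child has value at least $V_s$ and receives its cyclic share of the visits. At a MAX node, sum the induction hypothesis over the children of value at least $V_s-2\varepsilon$, which receive all but $Kn_\varepsilon$ of the greedy visits. The symmetric claim holds below the other root moves.

In $t$ rounds the root sends at least $t/2-Kn_\varepsilon$ visits to $s^*$, and at least $t/(2b)-K$ visits to each other move. By Lemma 2,
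$$G(N(t),\hat\mu(t))\ge(\omega t-Kn_\varepsilon)\,d_\varepsilon,$$
where $d_\varepsilon\to\min\{d(V_1,\theta),d(V_2,\theta)\}$ as $\varepsilon\to0$. Here $\omega=2^{-D}b^{-D/2}$ without a hint, and $\omega=\frac12(1-\eta)^{D/2}b^{-D/2}$ with the hint $s^*$.

By (1), $\tau\le(1+\varepsilon)\Lambda/(\omega d_\varepsilon)+Kn_\varepsilon$. Induction also gives $C_s^\pm(\theta)\ge1/d(V_s,\theta)$. Take expectations, let $\delta\to0$ and then $\varepsilon\to0$, and optimize over $\theta$:
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}\Lambda\le\frac{H(\mu)}\omega\le\frac{2T^*(\mu)}\omega.$$
Letting $\eta\to0$ in the hinted case gives both upper bounds of Theorem 5. ∎
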